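# Admission Control with Reusable Measurements: The Exact Trade-off Between Blocking and Measurement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best arm identification gives the minimal number of noisy load measurements needed to admit one flow into a sliced network with error probability δ. A controller, however, handles a stream of flows, and the evidence bought for one decision keeps part of its value for the next ones. We ask for the minimal long-run cost per flow. For K slices of total capacity N, with homogeneous flows in the Halfin–Whitt regime, we determine this cost as a function of the blocking probability. It has order log(1/δ)/√N, with an explicit constant, whatever the relative speeds at which N → ∞ and δ → 0. Every scheme that restarts at each arrival pays Ω(√N) times more. The lower bound covers all adaptive measurement and routing rules. It rests on a sharp inequality showing that uniform sampling detects a linear drift fastest on average. We give an algorithm attaining the bound.

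## I. Introduction

A controller that cannot see the loads of its slices has to measure them before admitting a flow, and measurements consume resources. Lindståhl, Proutiere and Jonsson [1] cast each admission as a best arm identification problem and derived its characteristic cost under three admission criteria. They then simulated a loss network in which such a problem is solved at every arrival, and observed a trade-off between blocking and measurement cost.

In that network, successive problems are linked. The load of a slice rises only when the controller admits a flow to it. A slice that had a hundred free places ten admissions ago is therefore still available. Old measurements remain useful, but each admission weakens them. This raises the question studied here: *for a given blocking probability, how many measurements per flow does safe admission require in the long run?*

We answer it for large slices. Suppose that the offered load is $N-\beta\sqrt N$ and that each flow sends $r$ packets per slot on average. Let $\zeta$ be Gaussian with mean $\beta$ and variance 1, and set
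$$h(b)=\mathbb E[\zeta\mid \zeta\ge b]-\beta,\qquad J(b)=\mathbb E[\zeta^{-3}\mid \zeta\ge b].$$
With known loads, the blocking probability is asymptotically $h(0)/\sqrt N$. We prove that for every $b>0$, the minimal cost per flow at blocking probability $h(b)/\sqrt N$ is
$$(1+o(1))\,\frac{6K^2J(b)}{r}\,\frac{\log(1/\delta)}{\sqrt N}.$$

The main difficulty is the lower bound. Measurements are more informative on emptier slices, so a controller might gain by letting the slices drain in turn and measuring each at its emptiest. We show that no such schedule improves the constant.

## II. Related work

**Pure exploration.** The bounds of [1] build on [2], [3] and concern a single decision. So does recent work on shifting means with fixed gaps [4]. We use two classical tools of sequential analysis: the change of measure in Lai's detection bounds [5], and likelihood ratios with predictable plug-in parameters [6]. Change detection under sampling constraints is studied in [7] for step changes. We have not found our sampling inequality (Proposition 3) in the literature.

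**Measurement-based admission control.** Adding newly admitted flows to an earlier load estimate goes back at least to [8]. Grossglauser and Tse [9] analyzed estimator memory and identified the critical time scale, the holding time divided by $\sqrt N$. Evidence expires on the same scale here. These works do not minimize the number of measurements.

**Load balancing with sparse feedback.** The closest trade-off we know is due to van der Boor, Borst and van Leeuwaarden [10]. They find the optimal throughput for a given message rate under a strict queue limit. Mendelson and Kuang [11] emulate departures between messages and route on the emulated state, an idea that our algorithm borrows. In both works a message reveals a queue length exactly, so there is no partial evidence to accumulate.

## III. Models: Dynamics, Safety, and Long-Run Costs

### A. Packet-level and flow-level dynamics

There are $K$ slices, each dimensioned for $C$ flows, and $N=KC$. The network starts empty. A *scenario* specifies arrival times $t_1<t_2<\cdots$ and durations $d_{i,k}>0$. If flow $i$ is admitted to slice $k$, it stays there for time $d_{i,k}$, even if this overloads the slice. All flows pass through the controller.

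Let $X_k(i)$ be the number of flows that flow $i$ finds on slice $k$. We call $Y_k=C-X_k$ the *headroom*, and write $X=\sum_kX_k$ and $Z=(N-X)/\sqrt N$. Let $D_k(j,i)$ be the number of departures from slice $k$ in $(t_j,t_i]$.

A measurement of slice $k$ at arrival $i$ returns a fresh Poisson variable of mean $rX_k(i)$. As in [1], loads are frozen during a decision.

### B. Safe controllers

At arrival $i$, the controller adaptively takes a finite number $\tau_k(i)$ of measurements of each slice $k$. It then rejects the flow or selects a slice. It may randomize, and it may use all past arrival times, measurements and decisions. It does not see departures.

**Definition 1.** A controller is *δ-safe* if, in every scenario and for every $i$, flow $i$ is admitted to a slice with $X_k(i)\ge C$ with probability at most δ.

The guarantee of [1] holds for all load vectors, and ours likewise holds for all scenarios. In particular, it covers a slice whose flows stop leaving. We control unnecessary rejections through the blocking probability.

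### C. Blocking and measurement cost

Performance is evaluated under *nominal traffic*. Arrivals are Poisson with rate $\lambda=N-\beta\sqrt N$. Durations do not depend on the slice and are i.i.d. exponential with mean 1. Define
$$B=\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb P(i\text{ is rejected}),\qquad T=\limsup_{n\to\infty}\frac1n\sum_{i\le n}\sum_k\mathbb E[\tau_k(i)].$$
Write $L=\log(1/\delta)$. Unless stated otherwise, limits are taken along an arbitrary sequence with $N\to\infty$ and $\delta\to0$, for fixed $K\ge1$, $r>0$ and $\beta\in\mathbb R$.

Let Π be Poisson with mean λ, and let $\mathrm{Erl}(c)=\mathbb P(\Pi=c\mid\Pi\le c)$ be the Erlang loss formula, which decreases in $c$. The function $h$ is the hazard rate of ζ, and it increases strictly to infinity. The local and central limit theorems give the classical asymptotics [12]: if $(N-c)/\sqrt N\to u\in[-\infty,\infty)$, then
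$$\sqrt N\,\mathrm{Erl}(c)\to h(u),\qquad \Big(\tfrac{N-\Pi}{\sqrt N}\ \Big|\ \Pi\le c\Big)\Rightarrow(\zeta\mid\zeta\ge u).\tag{1}$$

## IV. Reusing measurements in admission control

### A. Lower bounds

The following propositions are proved in Appendix A. Call a controller *memoryless* if it runs the same algorithm from scratch at each arrival, and if on every load vector this algorithm selects a full slice with probability at most δ. This includes all δ-PC algorithms of [1], under any of its three criteria.

**Proposition 1. [Memoryless controllers]** Memoryless controllers with $B=O(N^{-1/2})$ satisfy $\liminf T/L>0$.

**Proposition 2. [All controllers]** Let $b>0$. Any δ-safe controllers with $\limsup\sqrt N B\le h(b)$ satisfy
$$\liminf\frac{\sqrt N\,T}{L}\ge\frac{6K^2}{r}J(b).$$

For intuition, consider a slice kept at headroom $g$ and measured $m$ times per admission. Had its departures stopped $g$ admissions ago, it would now be full. The evidence against this alternative is about $m\sum_{j\le g}rj^2/(2C)\approx mrg^3/(6C)$, and it has to reach $L$. This gives the cube and the factor 6. The next result lets us drop the assumption that the headroom and the sampling rate are constant.

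**Proposition 3. [Sampling inequality]** Let ν be a nonzero, locally finite, periodic measure on ℝ with mass $\bar\nu$ per unit length. For $\theta>0$ let
$$H(a)=\inf\Big\{x\ge0:\int_{[a,a+x]}(s-a)^2\,\nu(ds)\ge\theta\Big\},\tag{2}$$
and let $\bar H$ be the mean of $H$ over a period. Then $\bar\nu\,\bar H^3\ge3\theta$. Equality holds for multiples of Lebesgue measure.

Uniform sampling is not optimal for every weight. If $(s-a)^2$ is replaced by 1, equally spaced atoms of mass θ halve its mean delay. For the quadratic weight, atoms of mass θ at the integers come within a factor $9/8$ of the bound.

### B. Track-and-Renew algorithm

The algorithm has parameters $b>0$ and a small $\eta>0$. It groups the arrivals into *frames* of $F$ consecutive flows, and renews its evidence at the first arrival of each frame. Set
$$G=\frac{b\sqrt N}K,\quad F=\lceil\eta\sqrt N\rceil,\quad Q=\lceil(\tfrac1K+2\eta)F\rceil,\quad W=\Big\lceil\frac{\sqrt N}{\eta Q}\Big\rceil .$$
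We take η small enough that $F,Q\le G/8$ and $G\le\sqrt N/\eta$ for large $N$. Note that $W=O(1)$. Define
$$S(g)=\frac r{2C}\sum_{j\ge1}(g-jQ)_+^2,\qquad \mathrm{llr}(\xi;x,x')=r(x'-x)-\xi\log\frac{x'}x .$$
The latter is the log-likelihood ratio of occupancy $x$ against $x'$ for a measurement ξ.

*Tracking rule.* At flow 1, and every $\lceil N^{3/4}\rceil$ flows thereafter, measure each slice $\lceil N^{1/8}\rceil$ times and reset $\hat X_k$ to the sample mean divided by $r$. Between resets, $\hat X_k$ decays exponentially at rate 1 and increases by one at each admission to $k$. Let $\hat Y_k=C-\hat X_k$.

*Sampling rule.* Frame $f$ is *regular* if $\min_k\hat Y_k\ge G/2$ at its start. Let $g_f$ be this minimum clipped to $[G/2,\sqrt N/\eta]$. Take a batch $\mathcal B_{f,k}$ of $m_f=\lceil(1+\eta)L/S(g_f)\rceil$ measurements of each slice $k$.

*Stopping rule.* Open frame $f$ if frames $f-W+1,\dots,f$ exist and are regular, and if for every $k$,
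$$\Lambda_{f,k}:=\sum_{\substack{1\le j\le W\\ jQ<g_{f+1-j}}}\ \sum_{\xi\in\mathcal B_{f+1-j,k}}\mathrm{llr}(\xi;\,C-g_{f+1-j},\,C-jQ)\ \ge\ \log\frac{2K}\delta .\tag{3}$$
Otherwise run a *fallback test* on each slice. This test takes fresh measurements until the sum of $\mathrm{llr}(\xi;C-G/4,C-F)$ reaches $\log(2K/\delta)$, and fails if that takes more than $\lceil LN\rceil$ measurements. Open the frame if all $K$ tests succeed.

*Decision rule.* A flow is *eligible* if its frame is open and $\sum_k\hat Y_k\ge b\sqrt N$ at its arrival. Other flows are rejected.

- In an irregular frame, an eligible flow is admitted to a slice maximizing $\hat Y_k$.
- In a regular frame, its candidate slice is such a maximizer with probability η, and is uniformly random otherwise. The flow is admitted there unless that slice has already received $Q$ flows in this frame.

The guarantees of the algorithm are proved in Appendix B.

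**Theorem 1.** For large $N$, Track-and-Renew is δ-safe. It satisfies $\sqrt NB\to h(b)$ and
$$\limsup_{\eta\to0}\ \limsup\ \frac{\sqrt N\,T}L\le\frac{6K^2}rJ(b).$$
Consequently, the infimum $T^\star(b)$ of $T$ over all δ-safe controllers with $B\le h(b)/\sqrt N$ satisfies
$$\lim\frac{\sqrt N\,T^\star(b)}{\log(1/\delta)}=\frac{6K^2}{r}J(b).$$

The last statement follows from Proposition 2, and from running the algorithm with $b'<b$ and letting $b'\uparrow b$.

## V. Measurement costs and blocking rates

**Gain from reuse.** At the same blocking probability, Proposition 1 and Theorem 1 separate memoryless and optimal controllers by a factor $\Omega(\sqrt N)$. The optimal number of measurements per flow tends to zero whenever $\log(1/\delta)=o(\sqrt N)$.

**Approaching Erlang blocking.** As $b\to0$, we have $J(b)\sim h(0)/(2b^2)$ and $h(b)/h(0)-1\sim(h(0)+\beta)b$. If blocking may exceed the Erlang value by a small fraction ε, the limit in Theorem 1 is therefore asymptotic to
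$$\frac{3K^2\,h(0)\,(h(0)+\beta)^2}{r\,\varepsilon^2}.$$
Since $J(b)$ is finite for $b>0$ and diverges at 0, a diagonal argument gives a threshold. A budget of $T_N$ measurements per flow allows $B\le(1+o(1))\mathrm{Erl}(N)$ if and only if $T_N\sqrt N/L\to\infty$.

**Slicing and routing.** With known loads and homogeneous flows, splitting a capacity $N$ into $K$ slices has no effect on blocking. With measured loads, it multiplies the optimal cost by $K^2$. The optimum is attained by equalizing headrooms, so neither packing nor filling the slices in turn can improve on it.

## VI. Conclusions

We determined the asymptotic trade-off between blocking and long-run measurement cost, over all safe controllers and for any fixed number of slices. The analysis assumes homogeneous flows and a controller that sees every admission. Heterogeneous rates, and load added by unobserved tenants, are not covered.

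## Appendix A: Lower bound proofs

### A. Proof of Proposition 3

The ratio $\bar\nu\bar H^3/\theta$ is invariant under rescaling of space and mass, so we can normalize $\theta=\bar H=1$. It thus suffices to prove, for $\theta=1$, that
$$\bar\nu\ge12-9\bar H.\tag{4}$$
Convolve ν with a smooth probability density on $[0,\varepsilon]$ and add ε times Lebesgue measure. This increases both $\bar\nu$ and $H$ by at most ε. Hence, in proving (4), we may assume that ν has a smooth positive density ρ. Then $H$ is smooth and periodic.

*Two conservation laws.* Fix $a$ and write $H=H(a)$. Integrals in $y$ run over $[0,H]$. Set
$$R(y)=\int_{a+y}^{a+H}\rho,\qquad \omega=(1+H')\,\rho(a+H).$$
The mean of ω over a period is $\bar\nu$. The equation defining $H$, and its derivative in $a$, give
$$\int yR\,dy=\tfrac12,\qquad H^2\omega=2\int R\,dy.\tag{5}$$
Let $\Psi(y)=(y-1)_+^3+\frac34(y-1)_+^4$ and $\Gamma(y)=2y^3-\Psi(y)$. Substituting $s=a+y$ and differentiating, we get
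$$\frac d{da}\int yR^2\,dy=\omega-\int R^2\,dy,$$
$$\frac d{da}\int\Gamma(y)\rho(a+y)\,dy=\omega\,\Gamma(H)-\int\Gamma''R\,dy .$$
Both right-hand sides have mean zero. Subtract half of the first and all of the second from ω, and use (5). It follows that $\bar\nu$ is the mean of
$$\Theta=6+\int\Big(\tfrac12R^2-\big(v(H)+\Psi''(y)\big)R\Big)dy,\qquad v(H)=\frac{2\Gamma(H)-1}{H^2}.$$

We show that $\Theta\ge12-9H$ for every $a$. For any real σ, add $\sigma(\int yR\,dy-\frac12)=0$ and minimize the integrand over $R\ge0$. This yields
$$\Theta\ge6-\frac\sigma2-\frac12\int\big(v(H)+\Psi''(y)-\sigma y\big)_+^2\,dy.\tag{6}$$

*Case $H\le1$.* Here Ψ vanishes and $v=4H-H^{-2}$. Take $\sigma=6-3H^{-3}$. Then $\int(v-\sigma y)^2dy=4H^3-2+H^{-3}$, so
$$\Theta\ge4+H^{-3}-2H^3 .$$
The right-hand side is convex on $(0,1]$, and its tangent at 1 is $12-9H$.

*Case $H\ge1$.* Now $v=8H-3-\frac32H^2-\frac12H^{-2}$. We claim that
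$$v(H)\le v_1(H):=3(3H-2)^{2/3}\le6H-3.\tag{7}$$
All three functions have value 3 and slope 6 at $H=1$, and $v_1$ is concave. It remains to compare $-v''=3+3H^{-4}$ with $-v_1''=6(3H-2)^{-4/3}$. For $H\le2$ we have $3H-2\ge H^2$, so $-v_1''\le6H^{-2}\le-v''$. For $H\ge2$ we have $-v_1''\le3\le-v''$. This proves (7).

Take $\sigma=9H-6$. For $1\le y\le H$ we have $\Psi''(y)=9y^2-12y+3$, and (7) gives
$$v+\Psi''(y)-\sigma y\le(9y-6)(y-H)\le0 .$$
The integral in (6) is therefore at most
$$\int_0^\infty(v_1-\sigma y)_+^2\,dy=\frac{v_1^3}{3\sigma}=\sigma.$$
Hence $\Theta\ge6-\sigma=12-9H$. Averaging over $a$ proves (4). ∎

*A version on an interval.* Let ν be a finite measure on $[0,\ell]$, and let $\tilde H(a)=\min(H(a),\ell-a)$. Then for every $g>0$,
$$\nu[0,\ell]\ge\theta\Big(\frac{12\ell}{g^3}-\frac9{g^4}\int_0^\ell\tilde H\,da-\frac{20}{g^2}\Big).\tag{8}$$
To see this, add atoms of mass $\theta/g^2$ at $\ell$ and $\ell+g$, and sum all translates by multiples of $\ell$. For the resulting periodic measure, the function (2) is at most $\tilde H$ on $[0,\ell-g]$ and at most $2g$ on the rest of $[0,\ell]$. Now apply Proposition 3 and the tangent bound $3\bar H^{-3}\ge12g^{-3}-9\bar Hg^{-4}$.

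### B. The state seen by a typical flow

We work under nominal traffic. Comparison with the system that admits every flow shows that each $X(i)$ is stochastically dominated by Π. Let $n\ge N^3$, and let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $\pi(x)=\mathbb P(X(I)=x)$. Let $X^+$ be the occupancy just after decision $n$, so that $\mathbb EX^+/n=O(N^{-2})$.

**Lemma 1.** Under any controller,
$$\mathbb P(X(I)=x,\ I\text{ admitted})=\frac{(x+1)\pi(x+1)}\lambda+\frac{\mathbb P(X^+>x)}n.\tag{9}$$
Moreover, π is a mixture of the laws $(\Pi\mid\Pi\le c)$, with weights $w_c$ satisfying
$$w_c\,\mathrm{Erl}(c)=\mathbb P(X(I)=c,\ I\text{ rejected})+\frac{\mathbb P(X^+>c)}n.\tag{10}$$

*Proof.* Since $t_n$ is a stopping time, the compensation formula shows that the expected time spent at occupancy $x$ before $t_n$ is $n\pi(x)/\lambda$. Departures at occupancy $x$ have rate $x$. The number of transitions $x\to x+1$ exceeds the number of transitions $x+1\to x$ by $\mathbf 1\{X^+>x\}$. This proves (9).

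Define $w_c$ by (10), and let $q$ be the mass function of Π. By (9),
$$\frac{\pi(c)}{q(c)}-\frac{\pi(c+1)}{q(c+1)}=\frac{w_c}{\mathbb P(\Pi\le c)}.$$
As π has finite support, summing over $c\ge x$ gives the mixture. ∎

For fixed $\ell>0$, the *window* consists of the flows $I,\dots,I+m-1$, where $m=\lceil\ell\sqrt N\rceil$. The law of $I+s$ is within $s/n$ of that of $I$ in total variation. Hence a property that fails at $I$ with vanishing probability fails at only $o_P(\sqrt N)$ flows of the window.

**Lemma 2.** Suppose that the controllers are δ-safe and $\mathbb P(I\text{ rejected})=O(N^{-1/2})$. Then $Z(I)$ is tight and $\mathbb P(\min_kY_k(I)<0)\to0$. Uniformly over $j\le i$ in the window,
$$Y_k(i)=O_P(\sqrt N),\qquad D_k(j,i)=\frac{i-j}K+o_P(\sqrt N),\qquad Z(i)=Z(I)+o_P(1).$$

*Proof.* By (10), $\sum_cw_c\sqrt N\,\mathrm{Erl}(c)=O(1)$. Since Erl is monotone and $h(u)\to\infty$, the law of $(N-c)/\sqrt N$ under $w$ is tight in $[-\infty,\infty)$. By (1), $Z(I)$ is tight.

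Each departure from a slice holding more than $C$ flows can be matched with a distinct earlier admission to a full slice. Taking expectations up to $t_n$ gives $Cn\,\mathbb P(Y_k(I)<0)/\lambda\le\delta n$. This proves the second claim. With tightness, it gives $Y_k(I)=O_P(\sqrt N)$.

Uniformly in the window, $t_i-t_j=(i-j)/\lambda+o_P(N^{-1/2})$. Departure rates there are $O_P(N)$, so there are $O_P(\sqrt N)$ departures. Each slice therefore has occupancy, and departure rate, $C+O_P(\sqrt N)$ throughout. Its compensated departure process is uniformly $O_P(N^{1/4})$, by localization and Doob's inequality. Since $C/\lambda\to1/K$, the estimate of $D_k$ follows. Finally, the window contains $O(1)$ rejections in expectation, which gives the estimate of $Z$. ∎

### C. Proof of Proposition 1

A memoryless controller is δ-safe. Choose $n\ge N^3$ so large that the averages defining $B$ and $T$ exceed their upper limits by at most $1/N$ from $n$ onwards.

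By Lemma 2 and the bound on $B$, there is a constant $M$ with the following property for large $N$. With probability at least $1/2$, flow $I$ finds a state in which $0\le Y_k\le M\sqrt N$ for all $k$, and in which the algorithm admits with probability at least $1/2$.

Compare such a state with $(C,\dots,C)$, where the algorithm admits with probability at most δ. Each measurement has Kullback–Leibler divergence at most $rY_k^2/C\le rKM^2$. By the data processing inequality [13, Lemma 1], the expected total divergence is at least the binary divergence between $1/2$ and δ. This is at least $L/2-\log2$. Such a state therefore requires $\Omega(L)$ measurements in expectation. ∎

### D. Proof of Proposition 2

Fix $\varepsilon\in(0,1/2)$. For $j\le i$, define, with $0/0=0$,
$$\mathcal E_k(j,i)=\sum_{u=j}^i\frac{r\,\tau_k(u)\,D_k(j,u)^2}{2X_k(u)}.$$
Call $(j,i,k)$ *unsupported* if flow $i$ is admitted to $k$, $Y_k(i)\le D_k(j,i)$, and $\mathcal E_k(j,i)\le(1-\varepsilon)L$.

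**Lemma 3.** Under a δ-safe controller, each triple is unsupported with probability at most $\delta^{\varepsilon/2}+8/(\varepsilon^2L)$.

*Proof.* Fix the scenario. Form an alternative scenario by extending, to beyond time $t_i$, every duration $d_{u,k}$ with $t_u+d_{u,k}\in(t_j,t_i]$. Given the same decisions, flow $u\in[j,i]$ then finds $X_k(u)+D_k(j,u)$ flows on slice $k$. All other occupancies up to flow $i$ are unchanged. On every history that makes the triple unsupported in the original scenario, flow $i$ enters a full slice in the alternative one. These histories have alternative probability at most δ.

Let Λ be the log-likelihood ratio of the history up to decision $i$. Under occupancy $x$, the variable $\mathrm{llr}(\xi;x,x+D)$ has mean at most $rD^2/(2x)$ and variance at most $rD^2/x$. Stop just before the first measurement that would take $\mathcal E_k$ above $(1-\varepsilon)L$. Up to this time, Λ has compensator at most $(1-\varepsilon)L$, and its martingale part has variance at most $2L$. By Chebyshev's inequality,
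$$\mathbb P\big(\text{unsupported},\ \Lambda>(1-\varepsilon/2)L\big)\le\frac8{\varepsilon^2L}.$$
By change of measure, the rest of the event has probability at most $e^{(1-\varepsilon/2)L}\delta=\delta^{\varepsilon/2}$. ∎

Pass to a subsequence along which $\sqrt NT/L$ tends to its lower limit $t^\star$, which we may assume finite. Choose $n$ as in the proof of Proposition 1.

*Step 1: the law of the total headroom.* Along a further subsequence, the law of $(N-c)/\sqrt N$ under $w$ converges to a law $\bar w$ on $[-\infty,\infty)$. By (1), $Z(I)\Rightarrow Z_\infty$, whose law is the $\bar w$-mixture of the laws $(\zeta\mid\zeta\ge u)$. Lemma 2 gives $Z_\infty\ge0$, so $\bar w$ is supported on $[0,\infty)$. By (10) and Fatou's lemma, $\int h\,d\bar w\le h(b)$.

Let $\chi(z)=z^{-3}+\mu z$, where
$$\mu=\frac{b^{-3}-J(b)}{\mathbb E[\zeta\mid\zeta\ge b]-b}>0 .$$
Then $\chi-\chi(b)$ is strictly convex, vanishes at $b$, and has mean zero given $\zeta\ge b$. It is therefore positive on $(0,b)$, negative on some interval $(b,b')$, and positive afterwards. Hence $\mathbb E[\chi(\zeta)\mid\zeta\ge u]\ge\chi(b)$ for all $u\ge0$. Equivalently, $J(u)+\mu h(u)\ge J(b)+\mu h(b)$. Integrating against $\bar w$ gives
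$$\mathbb E[Z_\infty^{-3}]\ge J(b).\tag{11}$$

*Step 2: from safety to detection delays.* For $i$ in the window, let $s_i=(i-I)/\sqrt N$. Let $\nu_k$ put mass $\tau_k(i)/L$ at $s_i$. By the choice of $n$,
$$\limsup\ \mathbb E\sum_k\nu_k[0,\ell]\le\ell\,t^\star.\tag{12}$$
Let $\tilde H_k$ be the capped delay in (8) for $\nu_k$ and $\theta=(1-2\varepsilon)2K/r$. By Lemma 2 and (12), uniformly in the window,
$$\frac{\mathcal E_k(j,i)}L=\frac r{2K}\int_{[s_j,s_i]}(s-s_j)^2\,\nu_k(ds)+o_P(1).\tag{13}$$

As a function of $i\ge j$, the quantity $D_k(j,i)-Y_k(i)$ starts at $-Y_k(j)$. It increases by one after each admission to $k$ and is otherwise constant. Let $e_k(j)$ be the first $i\ge j$ in the window at which it is at least $\varepsilon\sqrt N$. Set $e_k(j)=I+m$ if there is none.

Suppose that $Y_k(j)\ge0$, that $e_k(j)<I+m$, and that $\mathcal E_k(j,e_k(j))\le(1-\varepsilon)L$. Then at least $\varepsilon\sqrt N$ triples $(j,i,k)$ are unsupported. By Lemma 3, the window contains $o(N)$ unsupported triples in expectation. So, apart from $o_P(\sqrt N)$ exceptional indices $j$, either $e_k(j)=I+m$ or $\mathcal E_k(j,e_k(j))>(1-\varepsilon)L$.

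By (13), with probability tending to one, every nonexceptional $j$ satisfies
$$\tilde H_k(a)\le\frac{e_k(j)-j+1}{\sqrt N}\qquad\text{for }a\in(s_j-N^{-1/2},s_j]\cap[0,\ell].$$
Since $\tilde H_k\le\ell$ everywhere,
$$\int_0^\ell\tilde H_k\,da\le\frac1N\sum_j\big(e_k(j)-j\big)+o_P(1).$$

*Step 3: from delays to headroom.* The last sum counts the pairs $j\le i$ in the window with $D_k(j,i)<Y_k(i)+\varepsilon\sqrt N$. By Lemma 2, each $i$ belongs to at most $KY_k(i)_++(K\varepsilon+o_P(1))\sqrt N$ such pairs. The same lemma shows that the negative parts of the $Y_k(i)$ sum to $o_P(N)$ over the window. Summing over $i$ and $k$ gives
$$\sum_k\int_0^\ell\tilde H_k\,da\le K\ell\,\big(Z(I)+K\varepsilon\big)+o_P(1).$$
Let $g=Z(I)_++2K\varepsilon$. With probability tending to one, the right-hand side is at most $K\ell g$. Summing (8) over $k$ then yields
$$\sum_k\nu_k[0,\ell]\ge K\theta\Big(\frac{3\ell}{g^3}-\frac{20}{g^2}\Big).$$
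This lower bound is a bounded continuous function of $Z(I)$. Take expectations, use (12), divide by $\ell$, and let $\ell\to\infty$:
$$t^\star\ge(1-2\varepsilon)\frac{6K^2}r\,\mathbb E\big[(Z_\infty+2K\varepsilon)^{-3}\big].$$
Letting $\varepsilon\to0$ and applying (11) completes the proof. ∎

## Appendix B: Upper bound proof and safety of Track-and-Renew

### A. Safety

If $0<x<x'$ and ξ is Poisson with mean $ry$, where $y\ge x'$, then
$$\mathbb E\,e^{\mathrm{llr}(\xi;x,x')}=e^{r(x'-x)(1-y/x')}\le1.\tag{14}$$
Fix a scenario, a slice $k$, and a flow $i$. Its frame $f$ is deterministic. Suppose that $i$ is admitted to $k$ while $X_k(i)\ge C$.

If (3) opened the frame, then each of the last $W$ frames sent at most $Q$ flows to $k$. Hence $X_k\ge C-jQ$ at the start of frame $f+1-j$, for every $j\le W$. Form the product $e^{\Lambda_{f,k}}$ in chronological order, keeping a batch only when this inequality holds for it. The condition, the batch size and the parameters are all determined before the batch is drawn. By (14), the product is a nonnegative supermartingale starting at 1. On the event considered it reaches $2K/\delta$, which has probability at most $\delta/(2K)$ by Ville's inequality.

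If the fallback tests opened the frame, then $X_k\ge C-F$ at its start. By (14) again, this event has probability at most $\delta/(2K)$. Summing over both cases and all $k$ proves δ-safety.

### B. Blocking

We now work under nominal traffic, with $b$ and η fixed. Call an event concerning flow $i$ *negligible* if its probability is at most $e^{-N^{c_0}}$ for some $c_0>0$ and all large $N$, uniformly in $i$. The arguments below hold for every choice of $n\ge N^3$. They therefore apply to the upper limits $B$ and $T$.

*The estimates are accurate.* Let $t$ be the last reset time not after $t_i$, and let $M_k$ be the compensated departure process of slice $k$. Admissions affect $X_k$ and $\hat X_k$ equally, so the error at flow $i$ is
$$X_k-\hat X_k=e^{-(t_i-t)}\Big((X_k-\hat X_k)(t)-\int_t^{t_i}e^{u-t}\,dM_k(u)\Big).$$
Outside a negligible event, $t_i-t\le2N^{-1/4}$ and $X\le2N$ on $[t,t_i]$. The reset error is then a scaled, centered Poisson variable of variance $O(N^{7/8})$. The integral has jumps at most 2 and predictable variation $O(N^{3/4})$.

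A martingale starting at 0 with jumps at most $a$ reaches absolute value $x$, while its predictable variation is at most $v$, with probability at most $2e^{-x^2/(2(v+ax))}$ [14]. This bound and the Poisson tail bound show that, outside a negligible event,
$$\max_k|\hat X_k-X_k|\le N^{0.45}.\tag{15}$$

*No slice is nearly full.* Suppose that (15) holds at flow $j$ and at the start of its frame, and that $j$ is admitted to $k$. In a regular frame, $Y_k(j)\ge G/2-N^{0.45}-F$. In an irregular frame, $Y_k(j)\ge G-N^{0.45}$. Both bounds exceed $G/4+1$.

Thus $Y_k(i)<G/4$ implies one of two events. Either (15) failed at one of the previous $N^2+F$ flows, or a flow more than $N^2$ arrivals old is still present. The latter has probability at most $\sum_{u>N^2}(\lambda/(\lambda+1))^u$. Hence $\{\min_kY_k(i)<G/4\}$ is negligible.

*Frames open.* Let $x=C-G/4$ and $x'=C-F$. If $X_k\le x$, then
$$\mathbb E\,e^{-\mathrm{llr}(\xi;x,x')/2}\le e^{-r(\sqrt{x'}-\sqrt x)^2/2}\le e^{-c_1}$$
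for a constant $c_1>0$. The fallback test is then unfinished after $s$ measurements with probability at most $(2K/\delta)^{1/2}e^{-c_1s}$. So it takes $O(L)$ measurements in conditional expectation, and closed frames are negligible.

In a regular frame, each flow has a given slice as its candidate with conditional probability at most $1/K+\eta$. By Hoeffding's inequality, rejections caused by the quota $Q$ are also negligible.

*The stationary law.* Let $x_\pm=\lfloor N-b\sqrt N\pm2KN^{0.45}\rfloor$. Outside a negligible event, a flow is admitted if $X\le x_-$ and rejected if $X\ge x_+$.

By (10), $\sum_{c\le x_-}w_c\mathrm{Erl}(c)=O(N^{-2})$. For these $c$ we have $\mathrm{Erl}(c)=\Omega(N^{-1/2})$. By (9), $\pi(x_++1)$ is smaller than any power of $1/N$. Each law $(\Pi\mid\Pi\le c)$ with $c>x_+$ gives that point mass $\Omega(N^{-1/2})$. Hence $w$ concentrates on $(x_-,x_+]$. Now (1), (10) and the monotonicity of Erl give
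$$\sqrt N\,\mathbb P(I\text{ rejected})\to h(b),\qquad Z(I)\Rightarrow(\zeta\mid\zeta\ge b).\tag{16}$$
In particular, Lemma 2 applies.

### C. Measurement cost

*The slices are balanced.* Let $V=\sum_k(X_k-X/K)^2$ and $\Delta=X/K-\min_kX_k$. Departures give $V$ the drift $-2V+(1-1/K)X\le X$. Their expected contribution up to $t_n$ is thus at most the expected number of departures, which is at most $n$.

An admission to $k$ changes $V$ by $2(X_k-X/K)+1-1/K$. For an eligible flow satisfying (15), the mean of $X_k-X/K$ over the choice of slice is at most $-\eta\Delta+2N^{0.45}$. Negligible events contribute $o(1)$ per flow, by Cauchy–Schwarz and Poisson domination. Since $V$ starts at zero and stays nonnegative,
$$\mathbb E[\Delta(I)\,\mathbf 1\{I\text{ eligible}\}]=O(N^{0.45}).$$
By (16), flow $I$ is eligible with probability tending to one. Hence $\Delta\le N^{0.46}$ at all but $o_P(\sqrt N)$ flows of a window. Lemma 2 gives $|Y_k(i)-Y_k(j)|\le|i-j|+o_P(\sqrt N)$ there. Since $|X_k-X/K|\le K\Delta$, we obtain, uniformly in the window,
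$$Y_k(i)=Z(I)\sqrt N/K+o_P(\sqrt N).\tag{17}$$

*The fallback is rare.* Let $f$ be the frame containing flow $I+WF$. Frames $f-W+1,\dots,f$ all start inside a window with fixed $\ell$. Put $g=\sqrt N\min(Z(I)/K,1/\eta)$. By (15)–(17), these frames are regular with probability tending to one, and each has parameter $g_{f'}=g+o_P(\sqrt N)$.

On the clipping interval, $S$ lies between two positive constants and is uniformly Lipschitz as a function of $g/\sqrt N$. Each of these batches therefore has size $(1+\eta+o_P(1))L/S(g)$.

Consider a term of (3), with $x=C-g_{f+1-j}$ and $x'=C-jQ$. The true occupancy $y$ is at most $x+o_P(\sqrt N)$, and $x'-x=O(\sqrt N)$. The conditional mean of the term is thus
$$r(x'-x)-ry\log\frac{x'}x\ \ge\ \frac{r(g-jQ)_+^2}{2C}-o_P(1).$$
Its conditional variance is $O(y/N)$, and there are $O(L)$ terms. Since $WQ\ge g$, summation gives
$$\Lambda_{f,k}\ge(1+\eta-o_P(1))L-O_P(\sqrt L).$$
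As $\log(2K/\delta)=L+O(1)$, test (3) opens frame $f$ with probability tending to one.

*Total cost.* The tracking rule costs $O(N^{-5/8})$ per flow. The remaining cost per flow is $1/F$ times the expected cost of frame $f$, up to an error $O(LN/n)$. Fallback tests contribute $o(L)$ to this expectation. Indeed, they run with vanishing probability, they cost $O(L)$ in conditional expectation outside a negligible event, and they never cost more than $K\lceil LN\rceil$.

The batches contribute $K\,\mathbb E[m_f]$, where $m_f/L$ is bounded. Comparison with an integral gives $S(g)\ge r(g-Q)^3/(6CQ)$. By (16) and bounded convergence,
$$\limsup\frac{\sqrt N\,T}L\le\frac{6(1+\eta)(1+2K\eta)}{rK}\ \mathbb E\Big[\Big(\min\big(\tfrac\zeta K,\tfrac1\eta\big)-\tfrac\eta K-2\eta^2\Big)^{-3}\ \Big|\ \zeta\ge b\Big].$$
As $\eta\to0$, the right-hand side tends to $6K^2J(b)/r$. This proves Theorem 1. ∎
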